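\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\bb}{\mathsf{b}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\vp}{\varpi}
\newcommand{\ep}{\varepsilon}
\newcommand{\D}{\Delta}
\newcommand{\oL}{\overline{\Lambda}}
\newcommand{\oY}{\overline{Y}}
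\newcommand{\ul}{\underline{\lambda}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Price Formation with a Major Player beyond Quadratic Costs:\\ Sharp Rates for the Mean Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the securities market of Fujii and Takahashi, in which a fully informed major agent trades with $N$ statistically identical price takers and the price clears the market. Trading fees remain quadratic, but the quadratic holding costs of the minor agents are replaced by convex costs with Lipschitz gradients. A weakened form of the known condition on the terminal cost is kept when positions are marked to market. The major agent's problem is then non-convex in general. We prove that her optimal cost converges to the mean-field value at the rate $N^{-1/2}$, for any horizon and any number of securities, under second moments only. For a generic linear term in her cost, the mean-field equilibrium exists, is unique, and is the strong limit of the finite markets in which she acts asymptotically optimally. For a dense set of such terms, and for every linear-quadratic model, the mean square error of prices, strategies and positions is $O(\ep+1/N)$ when she acts $\ep$-optimally. An example shows that both rates in $N$ are sharp, and that uniqueness and strong convergence can fail for non-generic data.
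\end{abstract}

\section{Introduction}
A theory of price formation has to explain how one price process reconciles the orders of many traders. When one of the traders is large, it also has to explain how the price reacts to her orders. The price impact is then an output of the model, and there is no reason for it to be linear.

Mean field game theory, initiated by Lasry \& Lions~\cite{LL} and Huang, Malham\'e \& Caines~\cite{HMC}, is a natural tool for such questions. Games with a major agent were developed by Huang~\cite{Huang}, Bensoussan, Chau \& Yam~\cite{BCY} and Carmona \& Zhu~\cite{CZ}, among others. Market-clearing prices were studied by Gomes \& Sa\'ude~\cite{GS} and Shrivats, Firoozi \& Jaimungal~\cite{SFJ}, and in the presence of common noise by Fujii \& Takahashi~\cite{FT1,FT2}.

Our starting point is the work of Fujii \& Takahashi~\cite{FT}, who added a major agent to the market-clearing model. They solved the finite and the mean-field markets and proved strong convergence of the equilibria \cite[Theorems 3.5, 4.2, 5.1 and 5.2]{FT}. With $n$ securities and moments of order greater than four, their bound on the mean square error is $N^{-2/\max(n,4)}$, up to a logarithm. The minor agents are required to be linear-quadratic. This makes the price impact affine and the major agent's problem convex, and both their verification theorem and their monotonicity estimates depend on it. Fujii~\cite{F} later treated a cooperative population in place of the major agent, under convexity and smallness conditions.

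Several limit theorems are available for other nonlinear leader-follower games. Djete~\cite{Djete} proved existence and convergence, by compactness, for a principal with many agents, assuming compact action sets and non-degenerate noise. Bergault, Cardaliaguet \& Rainer~\cite{BCR} obtained relaxed solutions and approximate optimality for an informed leader. Bensoussan, Huang, Wang \& Yam~\cite{BHWY} gave rates of approximate optimality, assuming that the limit game is solvable. Their rates depend on the dimension in general, and their leader observes only her own noise. In the model of \cite{FT} the noise may degenerate, the actions are unbounded, and the major agent can react to every idiosyncratic shock.

In this paper we remove the linear-quadratic restriction on the holding costs. The minor agents are statistically identical, their holding costs are convex with Lipschitz gradients, and the data have second moments. The condition of \cite{FT} on the terminal cost is kept in a weaker form, which is void when terminal positions are not marked to market. Our main result, Theorem~\ref{th-main}, combined with Theorem~\ref{th-mf}, says the following.
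\begin{itemize}
\item The normalized optimal cost of the major agent is within $C/\sqrt N$ of its mean-field value. Observing all the idiosyncratic shocks is worth at most $C/\sqrt N$ to her.
\item For a dense $G_\delta$ set of linear terms in her cost, the mean-field equilibrium exists, is unique and is adapted to the common noise. Asymptotically optimal strategies in the finite markets, and their clearing prices, converge strongly to it.
\item For a dense set of linear terms, and for all linear-quadratic models, the mean square error at an $\ep$-optimal strategy is at most $C(\ep+1/N)$.
\end{itemize}
The exponents do not depend on $n$ and cannot be improved. In the linear-quadratic case the rate $1/N$ could also be extracted from the proof in \cite{FT}, where only empirical means matter. Our contribution is the nonlinear case. There we do not claim that the infimum in a given finite market is attained, so we allow the major agent to be $\ep$-optimal, with $\ep\geq0$. The minor agents always optimize exactly and the market always clears exactly.

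Instead of the major agent's optimality conditions, we use a law of large numbers for the minor agents' demand that applies to every adapted price, including prices chosen after looking at the sample. It rests on the classical symmetrization method~\cite{GZ} and on a variant of Fernique's functional~\cite{Fernique}. The contraction property of this functional comes from Talagrand's comparison theorem~\cite{Tal} through the tensorization argument of Liu~\cite{Liu}; see also van Handel~\cite{vH}. The main new step is to carry the functional through a forward-backward equation on an arbitrary horizon. We do so on a random scenario tree, a device from stochastic programming~\cite{SDR}, whose size does not depend on $N$.

Section 2 fixes the notation. Sections 3 and 4 treat the finite and the mean-field markets. Section 5 proves the convergence theorem, and Section 6 gives the example. The estimate on the scenario tree is proved in the Appendix.

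\section{Notations}
Fix $T>0$. We work on the canonical product space $\Omega=\prod_{i\geq0}\overline\Omega^i$ with product measure $\PP$. The coordinate $\omega^0=W^0$ is a Brownian motion of dimension $d_0\geq1$. The coordinates $\omega^i=(\xi^i,W^i)$, $i\geq1$, are identically distributed, and each consists of an $\R^n$-valued variable and an independent $d$-dimensional Brownian motion.
\begin{itemize}
\item $\FF=(\cF_t)$ is the augmented filtration of all coordinates, and $\E_t:=\E[\,\cdot\,|\cF_t]$. For $N\geq0$, $\FF^N=(\cF^N_t)$ is that of $(\omega^0,\dots,\omega^N)$. By independence, $\E_t$ commutes with $\E[\,\cdot\,|\cF^N_T]$.
\item $\HH$ is the space of $\R^n$-valued $\FF$-progressive square integrable processes, with inner product $(a,b):=\E\int_0^T\la a_t,b_t\ra dt$ and norm $\|\cdot\|$. The subspace of $\FF^N$-progressive processes is $\HH_N$. We also put $\|a\|_*:=\sup_{t\in[0,T]}\E[|a_t|^2]^{1/2}$.
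\item $\nu$ is Lebesgue measure on $[0,T)$ plus a unit mass at $T$.
\item For scalar progressive square integrable $a$, we set
\[
(\cK a)_t:=\E_t\int_0^Ta_s\,ds,\qquad \cR:=I+\cK+\cK^2+\cK^3 .
\]
The operator $\cK$ is symmetric, preserves positivity and $\FF^0$-adaptedness, and has norm at most $T$.
\end{itemize}
The positive constants $C$ and $c$ may vary between lines. They depend on the data of the model, but never on $N$ or on the parameters $\ep,\eta$ introduced below.

\section{The market with finitely many agents}
\subsection{Description of the model}
Minor agent $i$ chooses a trading rate $\alpha^i$ and holds the position $X^i_t=S^i_t+\int_0^t\alpha^i_sds$. The process $S^i$ collects his initial position and the orders of his clients. He takes as given a price process $\vp\in\HH_N$ and a closing price $\vp_T\in L^2(\cF^N_T)$, and minimizes over $\HH_N$
\begin{equation}\label{minor}
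(\vp,\alpha^i)+\tfrac12(\alpha^i,\Lambda\alpha^i)+\E\int f_i(t,X^i_t)\,\nu(dt)-\delta\,\E\la\vp_T,X^i_T\ra .
\end{equation}
Here $g_i:=f_i(T,\cdot)$ is the terminal cost and $\delta\in[0,1)$ is the mark-to-market discount factor. We put $\oL:=\Lambda^{-1}$ and $\kappa:=\delta/(1-\delta)$.

The major agent trades at the rate $N\beta$, where $\beta\in\HH_N$, and holds $NX^0$, where $X^0_t=S^0_t+\int_0^t\beta_sds$. Write $\mm^N(a):=N^{-1}\sum_{i=1}^Na^i$. The pair $(\vp,\vp_T)$ \emph{clears the market} for $\beta$ if the optimal strategies of the minor agents satisfy
\begin{equation}\label{clear}
\mm^N(\alpha)+\beta=0,\qquad (1-\delta)\vp_T=-\mm^N\bigl((\partial_xg_i(X^i_T))_i\bigr).
\end{equation}
The second equation is the closing rule of \cite{FT}, where it results from the convention $\beta_T=0$. With $\vp$ the clearing price, the major agent's cost divided by $N$ is
\[
J^N(\beta):=(\beta,\vp)+F(\beta),\qquad
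F(\beta):=(h,\beta)+\tfrac12(\beta,\Lambda^0\beta)+\E\int f_0(t,X^0_t)\,\nu(dt).
\]
The linear term $h$ can be read as a levy or a subsidy on her net purchases.

\begin{assumption}[Minor]\leavevmode\\
{\rm(i)} $\Lambda$ is symmetric and $\FF^0$-progressive, with $\ul I\leq\Lambda\leq LI$ for constants $\ul,L>0$.\\
{\rm(ii)} $(S^i,f_i)$ is the same measurable function of $(\omega^0,\omega^i)$ for all $i\geq1$.\\
{\rm(iii)} $S^i$ is continuous and adapted, and $f_i(\cdot,x)$ is progressive. Each $f_i(t,\cdot)$ is convex with an $L$-Lipschitz gradient, and
\[
\E\Bigl[\sup_t|S^i_t|^2+\int\bigl(|f_i(t,0)|+|\partial_xf_i(t,0)|^2\bigr)\nu(dt)\Bigr]<\infty .
\]
{\rm(iv)} There are constants $\gamma,\mathfrak a\geq0$ with $\mathfrak a<\gamma+\ul/T$, and an $\cF^0_T$-measurable positive semidefinite matrix $\mathfrak c$, such that $g_i-\frac\gamma2|\cdot|^2$ is convex and $x\mapsto\kappa(\partial_xg_i(x)-\mathfrak cx)$ is $\mathfrak a$-Lipschitz.
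\end{assumption}

\begin{assumption}[Major]
The pair $(S^0,f_0)$ depends only on $\omega^0$ and satisfies {\rm(iii)} above. The process $\Lambda^0$ is symmetric and $\FF^0$-progressive with $0\leq\Lambda^0\leq LI$, and $h\in\HH_0$.
\end{assumption}

Both assumptions are in force throughout the paper.

\begin{remark}
Condition (iv) is void if $\delta=0$. The assumptions of the convergence theorem in \cite{FT} form the special case in which $h=0$, all holding costs are strongly convex, $\mathfrak a<\gamma$, and $\partial_xf_i(t,\cdot)$ is affine for $i\geq1$ and $t\in[0,T]$. The running cost in \cite{FT} may also contain a term that depends on the price but not on the position. Such a term has no effect on a price taker, and we omit it.
\end{remark}

\subsection{The response of a minor agent}
Up to a term independent of $\alpha^i$, the cost \eqref{minor} depends on the prices only through the \emph{net price}
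\[
p_t:=\vp_t-\delta\,\E_t[\vp_T].
\]
For any $p\in\HH$ the resulting functional is differentiable and strongly convex on $\HH$. Its unique minimizer is characterized by
\begin{equation}\label{foc}
\Lambda_t\alpha^i_t+Y^i_t+p_t=0,\qquad Y^i_t:=\E_t\int_{[t,T]}\partial_xf_i(s,X^i_s)\,\nu(ds).
\end{equation}
We denote the solution by $(\alpha^i(p),X^i(p),Y^i(p))$, for every $i\geq1$. If $p\in\HH_N$, it depends only on $(\omega^0,\dots,\omega^N,\omega^i)$, because the minimizer in the filtration of these coordinates also solves \eqref{foc}. We shall use the standard inequality
\begin{equation}\label{coco}
|\partial_xf_i(t,x)-\partial_xf_i(t,x')|^2\leq L\la x-x',\partial_xf_i(t,x)-\partial_xf_i(t,x')\ra
\end{equation}
for convex functions with $L$-Lipschitz gradient. In this section, $\D$ denotes the difference between the values at two net prices $p$ and $p'$.

\begin{lemma}\label{lem-response}
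For $p,p'\in\HH$,
\begin{align}
&-(\D\alpha^i,\D p)\geq\ul\|\D\alpha^i\|^2+\gamma\,\E|\D X^i_T|^2,\label{energy}\\
&c\|\D p\|\leq\|\D\alpha^i\|\leq C\|\D p\|,\qquad \E\sup_t\bigl(|\D X^i_t|^2+|\D Y^i_t|^2\bigr)\leq C\|\D p\|^2,\label{lip}\\
&|\D Y^i_t|\leq C\bigl((\cK+\cK^2)|\D p|\bigr)_t,\qquad t\in[0,T].\label{pointwise}
\end{align}
\end{lemma}
\begin{proof}
We drop the index $i$ and put $\phi_t:=\partial_xf(t,X_t(p))-\partial_xf(t,X_t(p'))$. Fubini's theorem gives $(\D\alpha,\D Y)=\E\int\la\D X,\phi\ra d\nu\geq\gamma\E|\D X_T|^2$, so \eqref{energy} follows from \eqref{foc}. By Doob's inequality, $\E\sup_t(|\D X_t|^2+|\D Y_t|^2)\leq C\|\D\alpha\|^2$. Together with \eqref{energy} and $\D p=-\Lambda\D\alpha-\D Y$, this proves \eqref{lip}.

For \eqref{pointwise}, let $Q:=\phi\phi^\top/\la\phi,\D X\ra$, with $Q:=0$ where $\phi=0$. By \eqref{coco}, $0\leq Q\leq LI$, and $\phi=Q\D X$. Fix $t$ and a unit vector $e$. On $[t,T]$, the system
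\[
x_s=e-\int_t^s\oL_ry_r\,dr,\qquad y_s=\E_s\int_{[s,T]}Qx\,d\nu
\]
has a square integrable solution, since it is the first-order condition of a strongly convex problem. It satisfies
\[
\la x_s,y_s\ra=\E_s\Bigl[\int_{[s,T]}\la x,Qx\ra d\nu+\int_s^T\la y,\oL y\ra dr\Bigr]\geq\frac{|y_s|^2}{L(1+T)} .
\]
Hence $|y_s|\leq L(1+T)|x_s|$, and Gronwall's lemma gives $|x|+|y|\leq C$. The process $\la x,\D Y\ra-\la y,\D X\ra$ vanishes at $T$ and has drift $\la y,\oL\D p\ra$. Therefore
\[
\la e,\D Y_t\ra=\la y_t,\D X_t\ra-\E_t\int_t^T\la y_s,\oL_s\D p_s\ra ds,
\]
and so $|\D Y_t|\leq C|\D X_t|+C(\cK|\D p|)_t$. We insert this into $\D X_t=-\int_0^t\oL(\D Y+\D p)ds$. Gronwall's lemma yields $|\D X_t|\leq C\int_0^t(|\D p|+\cK|\D p|)ds\leq C((\cK+\cK^2)|\D p|)_t$, which proves \eqref{pointwise}.
\end{proof}

\subsection{The clearing price for a given order flow}
For $p\in\HH_N$ put $\oY^N(p):=\mm^N(Y(p))$ and
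\begin{equation}\label{maps}
\begin{split}
&\bb^N(p):=\oL\bigl(p+\oY^N(p)\bigr),\\
&\vp^N_t(p):=p_t-\kappa\,\E_t\bigl[\oY^N_T(p)\bigr]\quad(t<T),\qquad \vp^N_T(p):=-(1+\kappa)\oY^N_T(p).
\end{split}
\end{equation}
By \eqref{clear} and \eqref{foc}, a pair of prices clears the market for $\beta$ if and only if it equals $(\vp^N(p),\vp^N_T(p))$ for some $p$ with $\bb^N(p)=\beta$. In that case $p$ is its net price.

\begin{theorem}\label{th-clear}
The map $\bb^N$ is a bijection of $\HH_N$, and it is bi-Lipschitz uniformly in $N$. In particular, every $\beta\in\HH_N$ has exactly one clearing price. Moreover,
\begin{equation}\label{mono}
(\D\bb^N,\D\vp^N)\geq c\|\D p\|^2 .
\end{equation}
\end{theorem}
\begin{proof}
Put $a^2:=\E\,\mm^N(\int_0^T|\D\alpha_t|^2dt)$ and $b^2:=\E\,\mm^N(|\D X_T|^2)\leq Ta^2$. Since $\D\bb^N=-\mm^N(\D\alpha)$, averaging \eqref{energy} and using \eqref{lip} gives
\[
(\D\bb^N,\D p)\geq\ul a^2+\gamma b^2,\qquad a\geq c\|\D p\| .
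\]
Thus $\bb^N$ is strongly monotone. It is Lipschitz by \eqref{lip}, and hence a bi-Lipschitz bijection. Next, write $\kappa\D Y^i_T=\kappa\mathfrak c\D X^i_T+r^i$, where $|r^i|\leq\mathfrak a|\D X^i_T|$. As $\mathfrak c\geq0$,
\[
(\D\bb^N,\D\vp^N-\D p)=\kappa\,\E\la\mm^N(\D X_T),\mm^N(\D Y_T)\ra\geq-\mathfrak ab^2 .
\]
The left-hand side of \eqref{mono} is therefore at least $(\ul-T(\mathfrak a-\gamma)^+)a^2$.
\end{proof}

\subsection{The problem of the major agent}
\begin{definition}
Let $V^N:=\inf_{\HH_N}J^N$. For $\ep\geq0$, an \emph{$\ep$-equilibrium} of the $N$-agent market is a strategy $\beta\in\HH_N$ with $J^N(\beta)\leq V^N+\ep$, together with its clearing price and the optimal responses of the minor agents. An \emph{equilibrium} is a $0$-equilibrium.
\end{definition}

By Theorem~\ref{th-clear}, the major agent may equally well choose the net price. We write
\[
I^N(p):=J^N(\bb^N(p)),\qquad \pi^N(p):=\vp^N(p)+\nabla F(\bb^N(p)),
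\]
where $\nabla F(\beta)_t=h_t+\Lambda^0_t\beta_t+\E_t\int_{[t,T]}\partial_xf_0(s,X^0_s)\nu(ds)$. We have $|\nabla F(\beta)-\nabla F(\beta')|\leq C(I+\cK)|\beta-\beta'|$. Hence \eqref{pointwise} gives, $dt\otimes d\PP$-a.e.,
\begin{equation}\label{dom}
|\D\bb^N|+|\D\vp^N|+|\D\pi^N|\leq C\,\cR|\D p| .
\end{equation}
Expanding the product $(\bb^N,\vp^N)$ and using \eqref{mono} and the convexity of $F$, we get
\begin{equation}\label{lower}
I^N(p)-I^N(p')\geq c\|\D p\|^2+(\bb^N(p'),\D\vp^N)+(\pi^N(p'),\D\bb^N).
\end{equation}
The quantities at $p'=0$ are bounded uniformly in $N$. Therefore
\begin{equation}\label{coercive}
I^N(p)\geq c\|p\|^2-C,\qquad |V^N|\leq C .
\end{equation}
In particular, the net prices and strategies of all $1$-equilibria are bounded in $\HH$, uniformly in $N$.

\section{The mean-field market}
In the mean-field market of \cite{FT}, the strategy of the major agent and the prices are $\FF^0$-adapted, and the average in \eqref{clear} becomes the conditional expectation given the common noise. We need a slightly larger model, in which $(\omega^1,\dots,\omega^N)$ is a public signal and agent $N+1$ represents the population. For $N\geq0$ and $p\in\HH_N$, we replace $\mm^N$ by
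\[
\mm^\infty(a):=\E[a^{N+1}\,|\,\cF^N_T]
\]
in the definitions of Section 3. This defines $\oY^\infty$, $\bb^\infty$, $\vp^\infty$ and $\pi^\infty$. By symmetry and independence, they do not depend on the choice of $N$ with $p\in\HH_N$.

The proof of Theorem~\ref{th-clear} uses only that the average is linear, satisfies Jensen's inequality, and commutes with $\cF^N_T$-measurable factors. Thus $\bb^\infty$ is a uniformly bi-Lipschitz bijection of each $\HH_N$, and \eqref{mono} holds for it. The corresponding costs $J^\infty$ and $I^\infty=J^\infty\circ\bb^\infty$ are well defined and continuous, and they satisfy \eqref{lower} and the first inequality of \eqref{coercive}.

\begin{definition}
Let $V:=\inf_{\HH_0}J^\infty$. A \emph{mean-field equilibrium} is a minimizer in $\HH_0$, together with its clearing price and responses. The mean-field problem is \emph{well posed} if every minimizing sequence converges in $\HH_0$. For $\eta\in(0,1]$, it is \emph{$\eta$-stable} if there is $\widehat\beta\in\HH_0$ such that
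\begin{equation}\label{stable}
J^\infty(\beta)\geq V+\eta\|\beta-\widehat\beta\|^2,\qquad\beta\in\HH_0 .
\end{equation}
\end{definition}
Stability implies well-posedness. Well-posedness implies that there is exactly one mean-field equilibrium, which we denote by $\widehat\beta$.

\begin{theorem}\label{th-mf}
Fix all data except $h$.\\
{\rm(i)} The set of $h$ for which the mean-field problem is well posed contains a dense $G_\delta$ subset of $\HH_0$.\\
{\rm(ii)} For every $h$ and every sufficiently small $\eta>0$, there is $h'\in\HH_0$ with $\|h'-h\|\leq C\eta$ for which the problem is $\eta$-stable.\\
{\rm(iii)} Suppose that $\partial_xf_i(t,\cdot)$ is affine for $i\geq1$ and $t\in[0,T]$. Then there is $\eta>0$ such that the problem is $\eta$-stable for every $h$, and every finite market has a unique equilibrium.
\end{theorem}
\begin{proof}
Part (i) is the perturbation argument of Ekeland \& Lebourg~\cite{EL}. Let $\Phi$ be a continuous function on a Hilbert space with $\Phi\geq c\|\cdot\|^2-C$. The function $v(k):=\inf_\beta\{\Phi(\beta)+(k,\beta)\}$ is concave and locally bounded, and hence continuous. By Asplund's theorem~\cite{Asplund}, such a function is Fr\'echet differentiable on a dense $G_\delta$ set. Let $k$ belong to this set, and let $\beta_m$ minimize $\Phi+(k,\cdot)$ up to an error $\ep_m\to0$. Then $v(k+e)-v(k)\leq\ep_m+(e,\beta_m)$ for all $e$. Taking $e$ of norm $s$ in the direction of $\nabla v(k)-\beta_m$, we obtain
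\[
s\|\nabla v(k)-\beta_m\|\leq\ep_m+o(s),
\]
where $o(s)$ is uniform in $m$. Hence $\beta_m\to\nabla v(k)$. The choice $\Phi=J^\infty$ proves (i).

For small $\eta$, the function $\Phi:=J^\infty-\eta\|\cdot\|^2$ satisfies the same lower bound, with constants independent of $\eta$. So there is $k$ with $\|k\|\leq\eta$ such that $\Phi+(k,\cdot)$ has a minimizer $\widehat\beta$, and $\|\widehat\beta\|\leq C$. The function
\[
\beta\mapsto J^\infty(\beta)+(k-2\eta\widehat\beta,\beta)-\eta\|\beta-\widehat\beta\|^2
\]
differs from $\Phi+(k,\cdot)$ by a constant, so it is minimal at $\widehat\beta$. This proves (ii) with $h':=h+k-2\eta\widehat\beta$.

In case (iii) the clearing price is an affine function of $\beta$. By \eqref{mono}, $J^N$ and $J^\infty$ are then strongly convex, with a modulus independent of $h$.
\end{proof}

\begin{remark}
The argument for (i) also applies to $J^N$ on $\HH_N$. There are thus arbitrarily small $k\in\HH_N$ for which the finite market with linear term $h+k$ has a unique equilibrium. By \eqref{coercive}, it is a $C\|k\|$-equilibrium of the original market.
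\end{remark}

Since $J^\infty$ need not be convex, we cannot remove the public signal by Jensen's inequality. We show instead that it can be simulated from the fine structure of $W^0$. Approximations of this kind are familiar from the equivalence of weak and strong formulations in control; see, for example, \cite{DPT}. Here the anticipations of the minor agents must also be preserved.

\begin{lemma}\label{lem-pure}
For every $\beta\in\HH_N$ there are $\beta_m\in\HH_0$ such that $J^\infty(\beta_m)\to J^\infty(\beta)$, and $\|\beta_m-b\|\to\|\beta-b\|$ for all $b\in\HH_0$. Consequently $J^\infty\geq V$ on $\HH_N$, and \eqref{stable}, if it holds, extends to all $\beta\in\HH_N$.
\end{lemma}
\begin{proof}
{\bf First step.} Let $i:=N+1$ and $t_j:=jT2^{-m}$. The path $W^0$ decomposes into its increments over the grid intervals and the Brownian bridges on these intervals, all independent. Any two atomless standard probability spaces are isomorphic modulo null sets. For each $j\geq1$, we may therefore map the $j$th bridge isomorphically onto an independent pair, made of a new bridge and the increment paths of $W^1,\dots,W^N$ on $[t_{j-1},t_j]$. For $j=1$ we include $\xi^1,\dots,\xi^N$ in the target. Leaving $\omega^i$ and the grid values of $W^0$ unchanged, we obtain a measure-preserving isomorphism
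\[
\Psi_m:\overline\Omega^0\times\overline\Omega^i\longrightarrow\overline\Omega^0\times\dots\times\overline\Omega^N\times\overline\Omega^i .
\]
For $j\geq1$ it identifies the information up to time $t_j$ on the two spaces, and it identifies $\cF^0_T$ on the left with $\cF^N_T$ on the right. Thus the isometry $U_ma:=a\circ\Psi_m$ satisfies
\begin{equation}\label{commute}
U_m\E_{t_j}[a]=\E_{t_j}[U_ma]\quad(j\geq1),\qquad U_m\E[a|\cF^N_T]=\E[U_ma|\cF^0_T].
\end{equation}

{\bf Second step.} We write $a_m\approx b_m$ if $a_m-b_m\to0$ in $L^2(\nu\otimes\PP)$. For trading rates and net prices we use $dt$ in place of $\nu$. We need three facts.

(a) If $a\in L^r$, $r\in\{1,2\}$, depends only on $(t,\omega^0,\omega^i)$, then $U_ma\to a$ in $L^r$. Indeed, $U_ma=a$ for large $m$ if $a$ involves only finitely many dyadic values of $W^0$, and such $a$ are dense. It follows that, for any square integrable $X$ on the target space,
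\[
U_m[\partial_xf_i(\cdot,X)]\approx\partial_xf_i(\cdot,U_mX),\qquad U_m[f_0(\cdot,X)]-f_0(\cdot,U_mX)\to0\ \text{ in }L^1(\nu\otimes\PP).
\]
This is immediate if $X$ takes finitely many values, and the general case follows from the Lipschitz bound on the gradients. In the same way $U_m[AX]\approx A\,U_mX$ for $A=\Lambda,\oL,\Lambda^0$.

(b) For square integrable $\zeta$ we have $U_m\E_\cdot[\zeta]\approx\E_\cdot[U_m\zeta]$. The two sides agree at each $t_j$, $j\geq1$. Moreover,
\[
\sum_j\int_{t_{j-1}}^{t_j}\E\bigl|\E_{t_j}[\zeta]-\E_t[\zeta]\bigr|^2dt\leq T2^{-m}\E|\zeta|^2,
\]
and the same bound holds for $U_m\zeta$.

(c) If $a$ is progressive and square integrable, there are progressive $a_m$ with $\|a_m-U_ma\|\to0$. To construct them, replace $a$ on each grid interval by its average over the preceding one, and by zero on the first. Then apply $U_m$. If $a\in\HH_N$, this gives $a_m\in\HH_0$.

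{\bf Third step.} Let $\beta=\bb^\infty(p)$ with $p\in\HH_N$. By (c), choose $p_m\in\HH_0$ and $\alpha_m\in\HH$ with $p_m\approx U_mp$ and $\alpha_m\approx U_m\alpha^i(p)$. Let $X_m:=S^i+\int_0^\cdot\alpha_m\,ds$, and define $Y_m$ from $X_m$ by the second formula in \eqref{foc}. By (a) and (b), $X_m\approx U_mX^i(p)$ and $Y_m\approx U_mY^i(p)$.

Now $\alpha_m$ is the exact response to the net price $-\Lambda\alpha_m-Y_m$, and $-\Lambda\alpha_m-Y_m\approx U_mp\approx p_m$. So \eqref{lip} gives $Y^i(p_m)\approx U_mY^i(p)$. By \eqref{commute},
\[
\oY^\infty(p_m)\approx U_m\oY^\infty(p),\qquad \beta_m:=\bb^\infty(p_m)\approx U_m\beta .
\]
Finally,
\[
J^\infty(\beta)=(\beta,p)-\kappa\,\E\Bigl\la\int_0^T\beta_tdt,\oY^\infty_T(p)\Bigr\ra+F(\beta),
\]
and the same formula holds for $(\beta_m,p_m)$. Both limits now follow from (a), since $U_m$ preserves the measure.
\end{proof}

\section{Rates of convergence}
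For $N\geq1$ and $p\in\HH_N$, the two markets differ only through the sampling error
\[
G^N(p):=\oY^N(p)-\oY^\infty(p).
\]
Indeed, by \eqref{maps},
\begin{equation}\label{diff}
\bb^N-\bb^\infty=\oL G^N,\qquad \vp^N_t-\vp^\infty_t=-\kappa\,\E_t[G^N_T]\ \ (t<T),\qquad\vp^N_T-\vp^\infty_T=-(1+\kappa)G^N_T .
\end{equation}
If $q\in\HH_0$, the processes $Y^i(q)$ are conditionally i.i.d.\ given $\cF^0_T$. Hence
\begin{equation}\label{iid}
\E[G^N_t(q)|\cF^0_T]=0,\qquad\|G^N(q)\|_*\leq C(1+\|q\|)/\sqrt N .
\end{equation}
For a general $p\in\HH_N$ this independence is lost.

\subsection{A law of large numbers for adapted prices}
\begin{theorem}\label{th-lln}
Let $p\in\HH_N$ and $q\in\HH_0$, and let $\psi\geq1$ be a scalar $\FF^0$-progressive square integrable process. Then
\begin{align}
\bigl\|\E[G^N(p)|\cF^0_T]\bigr\|_*&\leq\frac{C}{\sqrt N}\|p-q\|,\label{lln1}\\
\|G^N(p)\|_*^2&\leq\frac CN\,\E\int_0^T\Bigl[\psi_t^2+|p_t|^2\Bigl(N\wedge\log^+\frac{|p_t|}{\psi_t}\Bigr)\Bigr]dt,\label{lln2}
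\end{align}
where $C$ does not depend on $N,p,q,\psi$.
\end{theorem}
\begin{proof}
We use the notation $\sE$, $\cN_r$, $[\,\cdot\,]_r$ of Appendix~\ref{app}, with $\Theta:=\{-1,1\}^N$.

{\bf First step.} For $\theta\in\Theta$, let $\sigma_\theta$ exchange the indices $i$ and $N+i$, and the corresponding coordinates of $\Omega$, whenever $\theta_i=-1$. It preserves $\PP$, $\FF$ and $W^0$. Uniqueness in \eqref{foc} gives $Y^i(p)\circ\sigma_\theta=Y^{\sigma_\theta(i)}(p\circ\sigma_\theta)$. Put
\[
u^\theta:=(p-q)\circ\sigma_\theta\in\HH_{2N},\qquad y^{\theta,i}:=Y^i(q+u^\theta)-Y^i(q),\quad 1\leq i\leq2N .
\]
Fix $t$, and define
\[
D:=\frac1N\sum_{i=1}^N\Bigl[\bigl(Y^i_t(p)-Y^i_t(q)\bigr)-\bigl(Y^{N+i}_t(p)-Y^{N+i}_t(q)\bigr)\Bigr].
\]
Then
\begin{equation}\label{ghost}
G^N_t(p)-G^N_t(q)=\E[D|\cF^N_T],\qquad D\circ\sigma_\theta=\frac1N\sum_{i=1}^N\theta_i\bigl(y^{\theta,i}_t-y^{\theta,N+i}_t\bigr).
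\end{equation}
A Rademacher sum $R$ with variance $s^2<1/2$ satisfies $\sE e^{R^2}\leq(1-2s^2)^{-1/2}$. Hence, for a unit vector $e\in\R^n$, the map $\theta\mapsto\frac13((\theta_ie)_{i\leq N},(-\theta_ie)_{i\leq N})$ is admissible. This shows that $(\sE|D\circ\sigma_\theta|^r)^{1/r}\leq3nN^{-1}\cN_r(y_t)$ for $r=1,2$. The variables $D$ and $D\circ\sigma_\theta$ have the same conditional law given $\cF^0_T$. Theorem~\ref{th-tree}, with $M=2N$, therefore yields
\begin{equation}\label{D}
\bigl\|\E[|D|^r|\cF^0_T]^{1/r}\bigr\|_{L^2}\leq\frac{3n}N[y_t]_r\leq\frac C{\sqrt N}\int_0^T[u_s]_r\,ds .
\end{equation}

{\bf Second step.} Let $Z:\Theta\to\R^n$ be admissible and put $a:=|Z|^2/n$. Jensen's inequality gives $\sE e^a\leq2$ and $\sE a\leq1$. Also $a\leq\log(2|\Theta|)\leq2N$.

By the Cauchy--Schwarz inequality, $\cN_1(u_s)^2\leq n\,\sE|u^\theta_s|^2$. Thus $[u_s]_1^2\leq n\,\E|p_s-q_s|^2$, and \eqref{lln1} follows from \eqref{iid}, \eqref{ghost} and \eqref{D}.

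For \eqref{lln2} take $q=0$. Separating the cases $b\leq e^{a/4}$ and $b>e^{a/4}$, we see that $ab^2\leq2e^a+4b^2(N\wedge\log^+b)$ for all $b\geq0$. We apply this with $b=|u^\theta_s|/\psi_s$. Since $\psi\circ\sigma_\theta=\psi$, we obtain
\[
[u_s]_2^2\leq4n\,\E\Bigl[\psi_s^2+|p_s|^2\Bigl(N\wedge\log^+\frac{|p_s|}{\psi_s}\Bigr)\Bigr].
\]
Now \eqref{lln2} follows from \eqref{iid}, \eqref{ghost} and \eqref{D} with $r=2$.
\end{proof}

\subsection{Nearly optimal prices do not concentrate}
The logarithm in \eqref{lln2} accounts for prices that are very large on rare, unrepresentative samples. The next lemma shows that the major agent does not choose such prices. Its proof integrates a reverse inequality over levels, as in Gehring's lemma~\cite{Gehring}, with a weight built by the iteration of Rubio de Francia~\cite{RdF}.

\begin{lemma}\label{lem-conc}
If $p$ is the net price of an $\ep$-equilibrium of the $N$-agent market and $\ep\leq1$, then $\|G^N(p)\|_*^2\leq C(\ep+1/N)$.
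\end{lemma}
\begin{proof}
Put $\rho:=1+|\bb^\infty(0)|+|\pi^\infty(0)|$ and $\psi:=\sum_{k\geq0}(2T)^{-k}\cK^k\rho$. The process $\psi$ is $\FF^0$-progressive and does not depend on $N$. It satisfies $\psi\geq\rho\geq1$, $\|\psi\|\leq2\|\rho\|$ and $\cK\psi\leq2T\psi$. In particular $\cR\psi\leq C\psi$. By \eqref{diff} and \eqref{iid}, the process
\[
\rho_N:=|\bb^N(0)-\bb^\infty(0)|+|\pi^N(0)-\pi^\infty(0)|
\]
satisfies $\|\rho_N\|\leq C/\sqrt N$.

For $R\geq1$, let $p':=p\,\mathbf 1_{\{|p|\leq R\psi\}}$ and $p'':=p-p'$. By \eqref{dom},
\[
|\bb^N(p')|+|\pi^N(p')|\leq\rho+\rho_N+C\cR|p'|\leq CR\psi+\rho_N .
\]
We use this in \eqref{lower}, together with \eqref{dom} and the symmetry of $\cR$:
\[
\ep\geq I^N(p)-I^N(p')\geq c\|p''\|^2-CR\,(\psi,|p''|)-C\|p''\|/\sqrt N .
\]
By Young's inequality,
\[
\E\int_0^T|p|^2\mathbf 1_{\{|p|>R\psi\}}dt\leq C\Bigl(\ep+\frac1N\Bigr)+CR\,\E\int_0^T\psi|p|\mathbf 1_{\{|p|>R\psi\}}dt .
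\]
Integrating against $dR/R$ over $[1,e^N]$ gives
\[
\E\int_0^T|p|^2\Bigl(N\wedge\log^+\frac{|p|}\psi\Bigr)dt\leq C(N\ep+1)+C\|p\|^2 .
\]
Since $\|p\|\leq C$ by \eqref{coercive}, the claim follows from \eqref{lln2}.
\end{proof}

\subsection{The main result}
Let $\beta,\beta'\in\HH_N$. We compare the outcome of $\beta$ in the $N$-agent market with the outcome of $\beta'$ in the mean-field market. In the latter, agent $i$ responds optimally to the mean-field clearing price. With $\D$ denoting the difference between the two outcomes, we set
\[
\begin{split}
\cE_N(\beta,\beta'):={}&\|\beta-\beta'\|^2+\|\D\vp\|^2+\E|\D\vp_T|^2+\E\sup_t|\D X^0_t|^2\\
&+\max_{1\leq i\leq N}\Bigl\{\|\D\alpha^i\|^2+\E\sup_t\bigl(|\D X^i_t|^2+|\D Y^i_t|^2\bigr)\Bigr\}.
\end{split}
\]
By \eqref{lip} and \eqref{diff}, for all $p,p'\in\HH_N$,
\begin{equation}\label{E}
\cE_N\bigl(\bb^N(p),\bb^\infty(p')\bigr)\leq C\|p-p'\|^2+C\min\bigl\{\|G^N(p)\|_*^2,\|G^N(p')\|_*^2\bigr\}.
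\end{equation}

\begin{theorem}\label{th-main}
Under Assumptions (Minor) and (Major), there is a constant $C$ such that the following statements hold for all $N\geq1$ and $\ep\in[0,1]$.

\smallskip\noindent
{\rm(i)} We have
\[
-\frac C{\sqrt N}\leq V^N-V\leq\frac CN .
\]
Every $\beta\in\HH_0$ with $J^\infty(\beta)\leq V+\ep$ is an $(\ep+C/\sqrt N)$-equilibrium of the $N$-agent market. Conversely, every $\ep$-equilibrium $\beta$ of that market satisfies
\[
\cE_N(\beta,\beta)\leq C(\ep+1/N),\qquad V\leq J^\infty(\beta)\leq V+C\sqrt{\ep+1/N}.
\]
{\rm(ii)} Suppose that the mean-field problem is well posed. If $\beta^N$ is an $\ep_N$-equilibrium of the $N$-agent market and $\ep_N\to0$, then $\cE_N(\beta^N,\widehat\beta)\to0$. Moreover, $\sqrt N(V^N-V)\to0$.

\smallskip\noindent
{\rm(iii)} Suppose that the mean-field problem is $\eta$-stable. Then every $\ep$-equilibrium $\beta$ of the $N$-agent market satisfies
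\[
\cE_N(\beta,\widehat\beta)\leq\frac C{\eta^2}\Bigl(\ep+\frac1N\Bigr),
\]
and $|V^N-V|\leq C/(\eta N)$.
\end{theorem}

By Theorem~\ref{th-mf}, part (ii) applies to a dense $G_\delta$ set of $h$. Part (iii) applies to a dense set of $h$, and to every model covered by \cite[Theorem 5.1]{FT}.

\begin{proof}
{\bf First step: comparison of the costs.} Let $p\in\HH_N$ and $G:=G^N(p)$. Since $\nabla F$ is Lipschitz, \eqref{diff} gives $|I^N(p)-I^\infty(p)-\ell_p(G)|\leq C\|G\|_*^2$, where
\[
\ell_p(G):=(\pi^\infty(p),\oL G)-\kappa\,\E\Bigl\la\int_0^T\bb^\infty_t(p)dt,G_T\Bigr\ra .
\]
Let $q\in\HH_0$ satisfy $I^\infty(q)\leq V+1$, so that $\|q\|\leq C$. Then $|\ell_p(G)-\ell_q(G)|\leq C\|p-q\|\|G\|_*$. The coefficients of $\ell_q$ are $\cF^0_T$-measurable, so \eqref{lln1} gives $|\ell_q(G)|\leq C\|p-q\|/\sqrt N$. Hence
\begin{equation}\label{compare}
|I^N(p)-I^\infty(p)|\leq C\|p-q\|\bigl(\|G^N(p)\|_*+N^{-1/2}\bigr)+C\|G^N(p)\|_*^2 .
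\end{equation}
Taking $p=q$ along a minimizing sequence and using \eqref{iid}, we get $V^N\leq V+C/N$.

{\bf Second step: proof of (i).} Put $\varrho:=\sqrt{\ep+1/N}$. Let $\beta=\bb^N(p)=\bb^\infty(p')$ be an $\ep$-equilibrium. By Lemma~\ref{lem-conc},
\[
\|p-p'\|\leq C\|\bb^\infty(p)-\bb^N(p)\|\leq C\|G^N(p)\|_*\leq C\varrho .
\]
Thus $\cE_N(\beta,\beta)\leq C\varrho^2$ by \eqref{E}. The costs $J^N(\beta)$ and $J^\infty(\beta)$ differ only through the clearing prices, so they are within $C\varrho$ of each other. With Lemma~\ref{lem-pure} and the first step, we obtain
\[
V\leq J^\infty(\beta)\leq V^N+\ep+C\varrho\leq V+C\varrho .
\]
The choice $\ep=1/N$ gives $V\leq V^N+C/\sqrt N$.

Now let $\beta\in\HH_0$ satisfy $J^\infty(\beta)\leq V+\ep$, and write $\beta=\bb^\infty(q)=\bb^N(p)$ with $q\in\HH_0$ and $p\in\HH_N$. By \eqref{iid}, $\|p-q\|\leq C\|\bb^N(q)-\bb^\infty(q)\|\leq C/\sqrt N$. Then \eqref{E} gives $\cE_N(\beta,\beta)\leq C/N$, and so
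\[
J^N(\beta)\leq V+\ep+C/\sqrt N\leq V^N+\ep+C/\sqrt N .
\]

{\bf Third step: proof of (ii) and (iii).} Write $\widehat\beta=\bb^\infty(\widehat p)$ with $\widehat p\in\HH_0$. If $p$ is the net price of an $\ep$-equilibrium, then \eqref{compare} and Lemma~\ref{lem-conc} give
\begin{equation}\label{final}
I^\infty(p)\leq V^N+C\varrho\|p-\widehat p\|+C\varrho^2 .
\end{equation}

In case (ii), let $p^N$ be the net price of $\beta^N$. By \eqref{coercive}, \eqref{final} and Lemma~\ref{lem-pure}, $I^\infty(p^N)\to V$. Lemma~\ref{lem-pure} also provides $b^N\in\HH_0$ with
\[
J^\infty(b^N)\leq I^\infty(p^N)+1/N,\qquad\|\bb^\infty(p^N)-\widehat\beta\|\leq\|b^N-\widehat\beta\|+1/N .
\]
Well-posedness gives $b^N\to\widehat\beta$, and hence $\|p^N-\widehat p\|\to0$. By \eqref{E} and Lemma~\ref{lem-conc}, $\cE_N(\beta^N,\widehat\beta)\to0$. For $\ep_N=1/N$, inequality \eqref{final} and $I^\infty(p^N)\geq V$ give $V-V^N\leq o(N^{-1/2})$. The opposite bound is the first step.

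In case (iii), Lemma~\ref{lem-pure} gives $I^\infty(p)\geq V+c\eta\|p-\widehat p\|^2$. By \eqref{final} and Young's inequality,
\[
V-V^N+\tfrac12c\eta\|p-\widehat p\|^2\leq C\varrho^2/\eta .
\]
Since $V-V^N\geq-C/N$, we get $\|p-\widehat p\|^2\leq C\varrho^2/\eta^2$. The bound on $\cE_N$ follows from \eqref{E} and Lemma~\ref{lem-conc}. The choice $\ep=1/N$ gives the bound on the values.
\end{proof}

\section{An explicitly solvable market}
Let $n=1$, $T=1$, $\Lambda=1$ and $\Lambda^0=\delta=h=0$, and let the running costs vanish. Let $\xi^i=\pm1$ with equal probabilities, and take
\[
S^0=0,\qquad S^i_t=\xi^i,\qquad f_0(T,x)=-10x,\qquad\partial_xg_i(x)=\xi^i-x-P(-x),
\]
where $P$ is Lipschitz with $P'\geq2$. Both assumptions hold. Put $s:=-\mm^N(\xi)\in[-1,1]$, which is known at time $0$, and $B:=\int_0^1\beta_tdt$. For any $\beta\in\HH_N$, substitution into \eqref{clear} and \eqref{foc} shows that the market is cleared by
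\[
\alpha^i_t=-\beta_t-\xi^i-s,\qquad X^i_T=-(B+s),\qquad\vp_t=\beta_t+\E_t[P(B+s)-B].
\]
Consequently,
\[
J^N(\beta)=\E\Bigl[\int_0^1(\beta_t-B)^2dt+B\bigl(P(B+s)-10\bigr)\Bigr].
\]
The same formulas with $s=0$ describe the mean-field market. An equilibrium is thus a strategy that is constant in time and minimizes $b\mapsto b(P(b+s)-10)$.

First take $P(x):=\min\{8x-6,\,2x+2\}$. The function to be minimized is nonnegative for $b\leq0$. For $b\geq0$ it is the minimum of two parabolas, whose lowest values are
\[
-8+8s-2s^2\quad\text{at }b=1-\tfrac s2,\qquad\qquad-8+4s-\tfrac12s^2\quad\text{at }b=2-\tfrac s2 .
\]
So $V=-8$, and there are exactly two mean-field equilibria, with prices $2$ and $6$. In the finite market the first value is the smaller one if $s<0$, and the second if $s>0$. Hence $V^N=-8-2\E|s|+O(1/N)$, and
\[
\sqrt N\,(V^N-V)\longrightarrow-2\sqrt{2/\pi}.
\]
The rate $N^{-1/2}$ in Theorem~\ref{th-main}(i) is therefore sharp.

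For odd $N$ the equilibrium is unique, and its price on $[0,T)$ is
\[
(2+4s)\mathbf 1_{\{s<0\}}+(6+s)\mathbf 1_{\{s>0\}} .
\]
This price is independent of $W^0$, and its distance from $\HH_0$ tends to $2$. A vanishing imbalance of the initial positions thus has a macroscopic effect on the price. In particular, the hypothesis of well-posedness in Theorem~\ref{th-main}(ii) cannot be dropped.

Next take $P(x):=2x+2$. This model is stable by Theorem~\ref{th-mf}(iii). The equilibrium price is $6+s$ in the finite market and $6$ in the mean-field market. Thus $\|\D\vp\|^2=1/N$ and $V^N-V=-1/(2N)$, so both rates in $N$ in Theorem~\ref{th-main}(iii) are sharp.

\appendix
\section{Subgaussian complexity of optimal responses}\label{app}
Let $\Theta$ be a finite set, $\sE$ the uniform average over $\Theta$, and $H$ a separable real Hilbert space. We call $Z:\Theta\to H$ \emph{admissible} if $\sE\exp(\la Z,e\ra^2)\leq2$ for all $e\in H$ with $|e|\leq1$. For $v:\Theta\to H$ and $r\in\{1,2\}$, define
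\[
\cN_r(v):=\sup_{Z\text{ admissible}}\bigl(\sE|\la Z,v\ra|^r\bigr)^{1/r}.
\]
An admissible $Z$ satisfies $|Z|^2\leq\log(2|\Theta|)$. The map $\sqrt{\log2}\,v/|v|$, taken to be zero where $v=0$, is admissible. So $\cN_r$ is a norm on $H^\Theta$ equivalent to the usual one, and $\sE|v|\leq2\cN_1(v)$.

We use Talagrand's comparison theorem~\cite{Tal} in the following form, where $\|\cdot\|_{\psi_2}$ is the subgaussian norm. If $\Gamma$ is a centered Gaussian process on a finite set, and $\Xi$ is a centered process on the same set with $\|\Xi_s-\Xi_{s'}\|_{\psi_2}\leq\|\Gamma_s-\Gamma_{s'}\|_{L^2}$, then $\E\max_s\Xi_s\leq C\,\E\max_s\Gamma_s$ for a universal constant $C$.

\begin{lemma}\label{lem-norm}
Let $r\in\{1,2\}$.\\
{\rm(a)} If $A$ is a bounded linear map between Hilbert spaces, then $\cN_r(Av)\leq\|A\|\,\cN_r(v)$.\\
{\rm(b)} If $\Pi_1,\dots,\Pi_K$ are mutually orthogonal projections, then $\sum_j\cN_r(\Pi_jv)^2\leq\cN_r(v)^2$.\\
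{\rm(c)} If $|v(\theta)|\leq|u(\theta)|$ and $|v(\theta)-v(\theta')|\leq|u(\theta)-u(\theta')|$ for all $\theta,\theta'$, then $\cN_r(v)\leq C_0\,\cN_r(u)$ for a universal constant $C_0$. Here $u$ and $v$ may take values in different spaces.
\end{lemma}
\begin{proof}
(a) If $Z$ is admissible, so is $A^*Z/\|A\|$.

(b) Let $Z_1,\dots,Z_K$ be admissible. Choose a unit vector $(a_j(\theta))_j$ such that $Z:=\sum_ja_j\Pi_jZ_j$ satisfies $\la Z,v\ra^2=\sum_j\la Z_j,\Pi_jv\ra^2$. For $|e|\leq1$ we have $\la Z,e\ra^2\leq\sum_j\la Z_j,\Pi_je\ra^2$ and $\sum_j|\Pi_je|^2\leq1$. Hence $Z$ is admissible, by convexity of the exponential. Since $r\leq2$, Minkowski's inequality gives
\[
\sum_j\bigl(\sE|\la Z_j,\Pi_jv\ra|^r\bigr)^{2/r}\leq\bigl(\sE|\la Z,v\ra|^r\bigr)^{2/r}\leq\cN_r(v)^2 .
\]

(c) In this part all constants are universal. By (a) we may assume that the spaces are finite-dimensional.

For $r=1$ we follow Liu's tensorization argument~\cite{Liu,vH}. Multiplication by a sign preserves admissibility, so it suffices to bound $\sE\la Z,v\ra$. Put $\overline Z:=\sE Z$. Then $|\overline Z|\leq1$, so $\sE\la\overline Z,v\ra\leq\sE|u|\leq2\cN_1(u)$. Let $\theta_1,\dots,\theta_m$ be independent and uniform on $\Theta$, and let $\mathbf g_1,\dots,\mathbf g_m$ be independent standard Gaussian vectors. Let $\Sigma_m\subset\Theta^m$ be the set of sequences in which every element has frequency within $m^{-1/3}$ of $1/|\Theta|$. For $s\in\Sigma_m$ put
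\[
\Xi_s:=\sum_{l=1}^m\la Z(\theta_l)-\overline Z,v(s_l)\ra,\qquad\Gamma_s:=\sum_{l=1}^m\la\mathbf g_l,u(s_l)\ra .
\]
The summands are independent, centered and subgaussian, so $\|\Xi_s-\Xi_{s'}\|_{\psi_2}\leq C\|\Gamma_s-\Gamma_{s'}\|_{L^2}$. Thus $\E\max\Xi\leq C\,\E\max\Gamma$. The sequence $(\theta_l)$ lies in $\Sigma_m$ with probability tending to one, and $\Xi/m$ is bounded. Therefore
\[
\liminf_mm^{-1}\E\max\Xi\geq\sE\la Z-\overline Z,v\ra .
\]
Next, let $s^*$ maximize $\Gamma$, and let $l$ be an independent uniform index. Let $\mu_m$ be the law of $s^*_l$, and put $Z_m(\theta):=\E[\mathbf g_l|s^*_l=\theta]$. Then $m^{-1}\E\max\Gamma=\int\la Z_m,u\ra d\mu_m$. By Jensen's inequality, $\int\exp(\la Z_m/2,e\ra^2)d\mu_m\leq\sqrt2$ for $|e|\leq1$. As $\mu_m$ tends to the uniform law, $Z_m/2$ is admissible for large $m$, and in particular bounded. Hence $\limsup_mm^{-1}\E\max\Gamma\leq2\cN_1(u)$. This proves the case $r=1$.

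For $r=2$, by duality, it suffices to bound $\sE|\varphi\la Z,v\ra|$ for $Z$ admissible and $\sE\varphi^2\leq1$. Let $k(\theta)$ be the least integer $k\geq0$ with $|\varphi(\theta)|\leq2^k$, and put $w(\theta):=2^{k(\theta)}$. Then $\sE w^2\leq5$. In the orthogonal sum of copies of the space of $u$, indexed by $k\geq0$, let $\widetilde u(\theta)$ have the entry $w(\theta)u(\theta)$ in position $k(\theta)$ and zeros elsewhere. The pair $(wv,\sqrt2\,\widetilde u)$ satisfies the hypothesis of (c). By the case $r=1$,
\[
\sE|\varphi\la Z,v\ra|\leq\cN_1(wv)\leq C\,\cN_1(\widetilde u).
\]
Let $\widetilde Z=(Z_k)_k$ be admissible in the sum, and put $Z'(\theta):=Z_{k(\theta)}(\theta)$. Each $Z_k$ is admissible, and the set $\{k(\theta)=k\}$ has probability at most $5\cdot4^{-k}$. By the Cauchy--Schwarz inequality, for $|e|\leq1$,
\[
\sE\exp\bigl(\la Z',e\ra^2/2\bigr)\leq\sum_{k\geq0}(10\cdot4^{-k})^{1/2}\leq8 .
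\]
So $Z'/\sqrt6$ is admissible, by Jensen's inequality. It follows that $\sE|\la\widetilde Z,\widetilde u\ra|=\sE[w|\la Z',u\ra|]\leq\sqrt{30}\,\cN_2(u)$, which completes the proof.
\end{proof}

For a family $v=(v^\theta)_{\theta\in\Theta}$ of square integrable $H$-valued random variables, we put
\[
[v]_r:=\E\bigl[\cN_r(v)^2\bigr]^{1/2}.
\]
This is a finite norm that depends only on the joint law of the family. By Jensen's inequality, conditional expectations are contractions for it.

\begin{theorem}\label{th-tree}
Let $M\geq1$, and let $q$ and $u^\theta$, $\theta\in\Theta$, belong to $\HH_M$. Define the $\R^{nM}$-valued processes $y^\theta:=(Y^i(q+u^\theta)-Y^i(q))_{i=1}^M$. Then, for $r\in\{1,2\}$,
\[
\sup_{t\in[0,T]}[y_t]_r\leq C\sqrt M\int_0^T[u_s]_r\,ds,
\]
where $C$ depends only on $L$, $\ul$ and $T$.
\end{theorem}
\begin{proof}
We omit $r$, and usually $\theta$. Put $\mathbf u:=(u,\dots,u)\in\R^{nM}$, let $\oL$ act on each of the $M$ blocks, and define
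\[
x^\theta:=\bigl(X^i(q+u^\theta)-X^i(q)\bigr)_i,\qquad
\phi^\theta_t:=\bigl(\partial_xf_i(t,X^i_t(q+u^\theta))-\partial_xf_i(t,X^i_t(q))\bigr)_i .
\]
With $\zeta:=\int\phi\,d\nu$ and $m_t:=\E_t[\zeta]$, equation \eqref{foc} gives
\begin{equation}\label{xy}
x_t=-\int_0^t\oL_s(y_s+\mathbf u_s)ds,\qquad y_t=m_t-\int_0^t\phi_sds .
\end{equation}

{\bf First step: the tree.} Fix an integer $K$, to be chosen later, and let $t_j:=jT/K$. Take one copy of $(\xi^1,\dots,\xi^M)$. For each binary word of length $j\in\{1,\dots,K\}$, take an independent copy of the increment paths of $(W^0,\dots,W^M)$ on $[t_{j-1},t_j]$. For a leaf $\ell\in\{0,1\}^K$, concatenation along the prefixes of $\ell$ gives a scenario $\omega_\ell$ with the law of $(\omega^0,\dots,\omega^M)$.

Until the last step, every variable is evaluated at all these scenarios. An $\R^{nM}$-valued variable thereby becomes a random element of $H_0:=L^2(\{0,1\}^K;\R^{nM})$, where the leaves carry the uniform probability. A process becomes a random element of $H:=L^2(\nu;H_0)$. Let $\sP_j$, $0\leq j\leq K$, be the orthogonal projection of $H_0$ that averages over the last $K-j$ letters. At a time $s\leq t_j$, an adapted process depends only on the first $j$ letters.

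For $s\in[t_{j-1},t_j)$ and $t\in[0,T]$, define
\[
e_s:=m_s-\sP_j\zeta,\qquad\widetilde y_s:=y_s-e_s=\sP_j\int_{[s,T]}\phi\,d\nu,\qquad z_t:=\int_0^t\oL_s(e_s+\mathbf u_s)ds .
\]
Thus $e_s$ is the error made by replacing a conditional expectation with an average over descendants. By \eqref{xy}, $x_t+z_t=-\int_0^t\oL_s\widetilde y_sds$.

{\bf Second step: a pathwise estimate.} Let $\D$ denote the difference between two indices $\theta,\theta'$. For $s\in[t_{j-1},t_j)$, the vector $\oL_s\D\widetilde y_s$ is fixed by $\sP_j$. By Fubini's theorem, almost surely,
\[
\la\D x+\D z,\D\phi\ra_H=-\int_0^T\Bigl\la\oL_s\D\widetilde y_s,\int_{[s,T]}\D\phi\,d\nu\Bigr\ra_{H_0}ds=-\int_0^T\la\oL_s\D\widetilde y_s,\D\widetilde y_s\ra_{H_0}ds\leq0 .
\]
With \eqref{coco}, this gives $|\D\phi|_H^2\leq L\la\D x,\D\phi\ra_H\leq L|\D z|_H|\D\phi|_H$. So $|\D\phi|_H\leq L|\D z|_H$. The same computation without $\D$ gives $|\phi|_H\leq L|z|_H$. We apply Lemma~\ref{lem-norm}(c), and then Lemma~\ref{lem-norm}(a) and Minkowski's inequality to $z=\int_0^T\mathbf 1_{[s,T]}\oL_s(e_s+\mathbf u_s)ds$. This yields
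\begin{equation}\label{phi}
[\phi]\leq C_0L[z]\leq C_1\int_0^T\bigl([e_s]+[\mathbf u_s]\bigr)ds,\qquad C_1:=C_0L\sqrt{1+T}/\ul .
\end{equation}

{\bf Third step: the sampling error.} Put $d_j:=(\sP_j-\sP_{j-1})\zeta$ and $b_j:=\sP_j\zeta-m_{t_{j-1}}$. If $\ell'$ is obtained from $\ell$ by changing the $j$th letter, then
\[
2d_j(\ell)=(\sP_j\zeta)(\ell)-(\sP_j\zeta)(\ell').
\]
For $a\in\{0,1\}$, let $\chi_a$ be the indicator of $\{\ell_j=a\}$, and let $\mathcal A_a:=\sigma(\omega_\ell:\ell_j=a)$. Suppose that $\ell_j=a$. The first term on the right is then $\mathcal A_a$-measurable. Each scenario in the second term agrees with $\omega_\ell$ up to $t_{j-1}$, and its later increments are independent of $\mathcal A_a$. The second term therefore has conditional expectation $m_{t_{j-1}}(\ell)$. Hence
\[
\chi_ab_j=2\,\E[\chi_ad_j|\mathcal A_a],\qquad\text{and so}\qquad[b_j]\leq4[d_j].
\]
Let $\mathcal G_s$ be generated by all scenarios up to time $s$. For $s\in[t_{j-1},t_j)$ we have $\E[\sP_j\zeta|\mathcal G_s]=\sP_jm_s=m_s$. Thus $e_s=\E[b_j|\mathcal G_s]-b_j$, and $[e_s]\leq8[d_j]$. The projections $\sP_j-\sP_{j-1}$ are mutually orthogonal, so Lemma~\ref{lem-norm}(b) gives $\sum_j[d_j]^2\leq[\zeta]^2\leq(1+T)[\phi]^2$. Consequently,
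\begin{equation}\label{e}
\int_0^T[e_s]\,ds\leq\frac{8T}K\sum_{j=1}^K[d_j]\leq8T\sqrt{\frac{1+T}K}\,[\phi].
\end{equation}

{\bf Fourth step: conclusion.} Choose $K$ so that $8TC_1\sqrt{(1+T)/K}\leq1/2$. This choice depends only on $L$, $\ul$ and $T$. Since $[\phi]<\infty$, \eqref{phi} and \eqref{e} give $[\phi]\leq2C_1\int_0^T[\mathbf u_s]ds$.

It remains to return to the original space, where $[u_s]$ and $[y_t]$ are computed. Splitting $\mathbf u_s$ into its $2^K$ leaves, each of weight $2^{-K}$, we get $[\mathbf u_s]\leq2^{K/2}\sqrt M\,[u_s]$. The map that evaluates an element of $H$ at one leaf and integrates it over $[t,T]$ against $\nu$ has norm at most $2^{K/2}\sqrt{1+T}$. As $y_t=\E_t\int_{[t,T]}\phi\,d\nu$, we conclude that
\[
[y_t]\leq2^{K/2}\sqrt{1+T}\,[\phi]\leq2^{K+1}C_1\sqrt{1+T}\,\sqrt M\int_0^T[u_s]\,ds .\qedhere
\]
\end{proof}

\end{document}
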